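# CONSTRAINED SEMI-MARKOV DECISION PROCESSES WITHOUT AN ACCESSIBILITY HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of the average reward of a semi-Markov decision process under $m$ average-cost constraints, from a given initial distribution. The state space is countable, the action sets are compact metric, and the data are continuous in the action. For an infinite state space we impose a drift condition, which also limits the growth of the data. Neither accessibility nor strict feasibility is assumed.

We prove that every policy is dominated, in the reward and in all costs, by one initial lottery among $m+1$ non-randomized stationary policies, each differing from the preceding one in at most one state. This holds for ratio averages. It also holds for averages over elapsed time if the sojourn times are uniformly integrable with means bounded away from zero. The number $m+1$ cannot be lowered. A feasible problem has an optimal policy of this form when the model is weakly communicating. For finitely many states and ratio averages, we determine exactly when every feasible problem has an optimal policy. An application is made to a queue with controlled arrivals and service.

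CONSTRAINED OPTIMIZATION; MULTICHAIN MODELS; COMPACT ACTION SETS; MIXED POLICIES; EXCESSIVE FUNCTIONS; BANG-BANG CONTROL

## 1. Introduction

Beutler and Ross ([3], Theorem 2.8) considered a semi-Markov decision process (SMDP) with finitely many states, a compact action space and one strictly feasible average-cost constraint. They assumed that one state is accessible from all others under every non-randomized stationary, or *simple*, policy. They showed that the optimum is then reached by randomizing between two simple policies that differ in a single state. Our purpose is to show that this structure does not depend on accessibility.

We allow any number $m$ of constraints, any number of recurrent classes, and countably many states. Under continuity, and a drift condition that is void for finite state spaces, each policy is dominated by a lottery among simple policies $g_0,\dots,g_m$ in which neighbors differ in at most one state. The lottery depends on the initial distribution. The domination is exact even when no optimal policy exists.

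Earlier work falls into three groups. The first bounds the number of randomizations by the number of constraints under unichain or irreducibility assumptions. See Ross [18] and Feinberg [8] for finite models, and Borkar [4] and Altman [1] for countable state spaces. Luo and Pappas [15] describe the adjacency of efficient simple policies in finite unichain models. Guo and Zhang [11] obtain mixtures of $m+1$ simple policies in continuous time.

The second group treats multichain models with finitely many states *and* actions. It includes Derman [5], Derman and Veinott [6], Hordijk and Kallenberg [12], and Krass and Vrieze [13]. Closest to our work is Feinberg [8], who finds optimal mixtures of stationary policies for finite SMDP under both criteria used below. We remove both finiteness assumptions and show that the components of the mixture can be taken to agree outside $m$ states.

The third group treats finite multichain models with compact action sets and no constraints. There optimal policies can fail to exist (Bather [2]); conditions for existence are given by Feinberg [7] and Leizarowitz [14].

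Section 2 proves the domination theorem. Section 3 deals with existence of optimal policies and with affine data, and recovers the theorem of [3]. Section 4 contains a queueing application and examples showing the limits of the results.

The Lagrangian argument of [3] is not available here, since the optimality equation may have no solution and the averages are discontinuous in the policy. The same discontinuity blocks a direct passage to the limit from discounted problems. Our main step, Lemma 2.7, reproduces the performance of an arbitrary policy exactly within a submodel that has only finitely many simple policies. In that submodel the discounted methods of Feinberg and Shwartz [10] and Feinberg and Rothblum [9] can be carried to the limit.

We now describe the model. The state space $S$ is finite or countably infinite, and each action set $\mathscr A_x$ is a non-empty compact metric space. Let $Z=\{(x,a):x\in S,\ a\in\mathscr A_x\}$ carry the disjoint union topology. At epoch $k$ the state–action pair is $Z_k=(X_k,A_k)$ and the sojourn time is $\tau_k\in[0,\infty)$. Given the past, the law of $(X_{k+1},\tau_k)$ is a Borel function of $Z_k$ alone. We write $P(y\mid z)$ for the transition probability and $\tau(z)\in(0,\infty)$ for the mean sojourn time. The law $\nu$ of $X_0$ is fixed.

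A *policy* $u$ chooses each action at random as a measurable function of the history. It may also consult a lottery drawn before the start; as is well known, this yields no new laws for the process. A *stationary* policy $f$ uses a fixed distribution $f(\cdot\mid x)$ at each visit to $x$. It has $\sum_x(|\operatorname{supp}f(\cdot\mid x)|-1)$ *randomizations*, and it is *simple* if this number is zero.

A *linked mixture of order $m$* consists of simple policies $g_0,\dots,g_m$ and a probability vector $(p_0,\dots,p_m)$, where $g_j$ and $g_{j-1}$ differ in at most one state. An index $j$ is drawn once, with probability $p_j$, and $g_j$ is used forever. The class of these policies is denoted by $G_m$. A member of $G_m$ uses at most $m$ state–action pairs beyond those of $g_0$.

Let $C(z)$ and $D_1(z),\dots,D_m(z)$ be the expected reward and costs of one sojourn, including lump-sum and running parts. The *ratio averages*, which are those of [3], are

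$$R(u)=\liminf_n\frac{E_u\sum_{k<n}C(Z_k)}{E_u\sum_{k<n}\tau_k},\qquad K_i(u)=\limsup_n\frac{E_u\sum_{k<n}D_i(Z_k)}{E_u\sum_{k<n}\tau_k}.\tag{1.1}$$

Put $T_n=\sum_{k<n}\tau_k$ and $N(t)=\inf\{n:T_n>t\}$. The *elapsed-time averages* are

$$R'(u)=\liminf_{t\to\infty}\frac1tE_u\sum_{k<N(t)}C(Z_k),\qquad K_i'(u)=\limsup_{t\to\infty}\frac1tE_u\sum_{k<N(t)}D_i(Z_k).\tag{1.2}$$

The two criteria can differ when there are several recurrent classes. We use (1.1) unless stated otherwise. Given $\alpha_1,\dots,\alpha_m$, a policy is *feasible* if $K_i(u)\le\alpha_i$ for all $i$. It is *optimal* if it is feasible and maximizes $R$ among feasible policies.

## 2. The dominating policy

The following two hypotheses are in force throughout Sections 2 and 3. We write $\theta(\varphi)$ for the integral of $\varphi$ with respect to $\theta$, and $Pv(z)=\sum_yP(y\mid z)v(y)$. Functions on $S$ are also regarded as functions on $Z$.

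*Hypothesis 2.1.* The functions $P(y\mid\cdot)$, $\tau$, $C$ and $D_i$ are continuous on $Z$.

By Scheffé's lemma, $Pv$ is then continuous for every bounded $v$.

*Hypothesis 2.2.* There are functions $V:S\to[0,\infty)$ and $w:S\to[1,\infty)$ and a constant $b$ such that $\nu(V)<\infty$ and

$$PV(x,a)\le V(x)-w(x)+b,\qquad (x,a)\in Z.\tag{2.1}$$

Moreover, the functions $1$, $\tau$, $C$ and $D_i$ are moderate. Here a continuous function $\varphi$ is called *moderate* if, for each $\varepsilon>0$, we have $\max_a|\varphi(x,a)|\le\varepsilon w(x)$ at all but finitely many $x$.

For finite $S$, Hypothesis 2.2 always holds with $V=0$ and $w=b=1$.

Since $1$ is moderate, the sets $\{x:w(x)\le L\}$ are finite. By Prokhorov's theorem, the non-negative measures on $Z$ with $\theta(w)\le L$ form a weakly compact metrizable set. On this set $\theta\mapsto\theta(\varphi)$ is continuous for moderate $\varphi$, because $\varphi$ lies within $\varepsilon w$ of a continuous function of compact support. We use these facts without further mention.

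Let $\hat\theta$ denote the marginal of $\theta$ on $S$, and let $\theta P(y)=\theta(P(y\mid\cdot))$. A finite signed measure is *invariant* if $\theta P=\hat\theta$. The set of invariant probability measures is denoted by $\mathscr I$. Each $\theta\in\mathscr I$ factors as $\hat\theta\otimes f$ for a stationary policy $f$. The set $S_\theta=\{x:\hat\theta(x)>0\}$ is then a union of positive recurrent classes of $f$, which we call the *classes of $\theta$*. The *frequencies* of a policy $u$ are

$$\mu_n^u=n^{-1}\sum_{k<n}P_u(Z_k\in\cdot).$$

**Lemma 2.3.**

(a) *Every $\theta\in\mathscr I$ satisfies $\theta(w)\le b$ and has finitely many classes. The set $\mathscr I$ is convex and compact.*

(b) *For every policy, $\mu_n^u(w)\le b+\nu(V)/n$, and all limit points of $(\mu_n^u)$ lie in $\mathscr I$.*

(c) *Under a stationary policy $f$, the chain almost surely enters a positive recurrent class, from any initial state. The frequencies converge to $\mu^f=\sum_x\nu(x)\mu_x^f$, where $\mu_x^f$ mixes the state–action equilibrium laws of the classes according to the entrance probabilities from $x$.*

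*Proof.* (a) Let $V_L=\min(V,L)$. By (2.1),

$$V_L-PV_L\ge\min(V,L)-\min(V-w+b,L)\ge-b.$$

The left side has $\theta$-integral zero, and the middle term tends to $w-b$ as $L\to\infty$. Fatou's lemma gives $\theta(w)\le b$. Applied to the equilibrium law of one class, this shows that each class meets the finite set $\{w\le b\}$. Invariance is preserved by convex combinations and weak limits.

(b) Summing (2.1) along the process gives the bound. Also $|\mu_n^uP(y)-\hat\mu_n^u(y)|\le1/n$.

(c) A limit point has the form $\hat\theta\otimes f$ and is invariant, so it is a mixture of equilibrium laws of positive recurrent classes. The weight of a class $J$ is $\lim_kP_f(X_k\in J)$, the probability of entering $J$. These weights sum to 1 and determine the limit point. The argument applies to any initial law under which $V$ is integrable, including point masses. ∎

Without accessibility, not every invariant measure can be reached from $\nu$. We express the restriction through excessive functions, in the spirit of the balayage order for stopping distributions (Rost [20]). We shall also need a condition in the case of equality.

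For $B\subset Z$, write $B_x=\{a:(x,a)\in B\}$ and $S_B=\{x:B_x\ne\emptyset\}$. A *subsystem* is a closed set $B$ with $P(S_B\mid z)=1$ for all $z\in B$. A bounded function $v$ on $S_B$ is *$B$-excessive* if $Pv\le v$ on $B$, and *$B$-harmonic* if $Pv=v$ on $B$.

*Definition 2.4.* A measure $\theta\in\mathscr I$ is *attainable* if there is a subsystem $B$, called a *witness*, such that $\theta(B)=\nu(S_B)=1$ and every $B$-excessive $v$ satisfies

$$\theta(v)\le\nu(v),\quad\text{with equality only if $v$ is $B$-harmonic.}\tag{2.2}$$

**Lemma 2.5.** *For every policy $u$, each limit point $\theta$ of $(\mu_n^u)$ is attainable.*

*Proof.* Let $B$ be the support of $\eta=\sum_k2^{-k-1}P_u(Z_k\in\cdot)$. The continuous function $P(S_B\mid\cdot)$ equals 1 almost everywhere for $\eta$, and hence on $B$. Thus $B$ is a subsystem. We have $\nu(S_B)=1$, and $\theta(B)=1$ because $B$ is closed.

If $v$ is $B$-excessive, then $v(X_k)$ is a bounded supermartingale, and

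$$\theta(v)=E_u\lim_kv(X_k)=\nu(v)-\sum_kE_u(v-Pv)(Z_k).\tag{2.3}$$

The terms of the sum are non-negative. If all vanish, then $v=Pv$ almost everywhere for $\eta$, and by continuity on all of $B$. ∎

For $F\subset Z$, put $e(F)=\sum_{x\in S_F}(|F_x|-1)$, and let $e(\theta)=e(\operatorname{supp}\theta)$. The next lemma is a form of the familiar extreme point argument (compare [4], [10]). It requires no irreducibility.

**Lemma 2.6.** *Let $\theta$ be a probability measure on $Z$, invariant for some Borel transition law, and let $\varphi_1,\dots,\varphi_d$ be $\theta$-integrable. If $e(\theta)>d$, there is a non-zero invariant signed measure $\sigma$ with $|\sigma|\le\theta$ and $\sigma(1)=\sigma(\varphi_1)=\dots=\sigma(\varphi_d)=0$.*

*Proof.* Write $\theta=\hat\theta\otimes f$. For $x\in S_\theta$, start at $(x,a)$ and follow $f$ thereafter. Let $\gamma_{x,a}$ be the expected occupation measure on $Z$ up to, but excluding, the first return to $x$. By the cycle formula for equilibrium laws, $\int\gamma_{x,a}f(da\mid x)$ is the restriction of $\theta/\hat\theta(x)$ to the class of $x$. Hence $\gamma_{x,a}$ is finite for $f(\cdot\mid x)$-almost every $a$. It is then invariant, since the cycle ends in its starting state.

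The signed measures on $\{x\}\times\mathscr A_x$ with total mass zero and bounded density with respect to $f(\cdot\mid x)$ form a space of dimension $|\operatorname{supp}f(\cdot\mid x)|-1$. We can therefore choose $d+1$ linearly independent measures $\xi_0,\dots,\xi_d$ of this kind, located at states $x_0,\dots,x_d\in S_\theta$ that need not be distinct. Each $\sigma_j=\int\gamma_{x_j,a}\,\xi_j(da)$ is invariant and is bounded in modulus by a multiple of $\theta$.

The linear map $\sigma\mapsto\sigma-\hat\sigma\otimes f$ sends $\sigma_j$ to $\xi_j$ and $\theta$ to zero. Hence the $d+2$ measures $\theta,\sigma_0,\dots,\sigma_d$ are linearly independent. Some non-zero combination satisfies the $d+1$ required equations, and we scale it so that $|\sigma|\le\theta$. ∎

We come to the reduction to finitely many simple policies.

**Lemma 2.7.** *Let $\theta$ be attainable, and let $\varphi:Z\to\mathbb R^d$ have moderate components. There are a set $F\subset Z$, with $S_F=S$ and $e(F)<\infty$, and a policy $u^*$ using only pairs in $F$, such that*

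$$\lim_n\mu_n^{u^*}(\varphi)=\theta(\varphi).$$

*Proof. Step 1: simplifying $\theta$.* Let $B$ be a witness, and let $J_1,\dots,J_l$ be the classes of $\theta$. A $B$-excessive function is constant on each $J_i$, being bounded and superharmonic for an irreducible recurrent chain there. Consider

$$\Theta=\{\theta'\in\mathscr I:\ \theta'(B)=1,\ \ \theta'(\varphi)=\theta(\varphi),\ \ \hat\theta'(J_i)=\hat\theta(J_i)\text{ for }i\le l\}.$$

Every $\theta'\in\Theta$ gives the same integrals as $\theta$ to $B$-excessive functions, so it is attainable with witness $B$. The set $\Theta$ is non-empty, convex and compact, and so has an extreme point $\theta'$. By Lemma 2.6, $e(\theta')\le d+l$; otherwise both $\theta'+\sigma$ and $\theta'-\sigma$ would lie in $\Theta$. Replacing $\theta$ by $\theta'$, we may assume $e(\theta)<\infty$.

*Step 2: a reference policy.* Let $S^\circ$ consist of the states of $S_B$ from which $S_\theta$ can be reached with positive probability using pairs in $B$. Such pairs cannot lead out of $S_B\setminus S^\circ$, so $1_{S^\circ}$ is $B$-excessive. Its $\theta$-integral is 1. By (2.2), $\nu(S^\circ)=1$ and $1_{S^\circ}$ is $B$-harmonic, so pairs in $B$ cannot lead out of $S^\circ$ either. The part of $B$ over $S^\circ$ is thus a subsystem. It is again a witness, since its excessive functions extend by zero to $B$-excessive functions. We may therefore assume $S^\circ=S_B$.

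Define a stationary policy $f$ as follows. On $S_\theta$ it is given by $\theta=\hat\theta\otimes f$. At $x\in S_B\setminus S_\theta$ it uses one action of $B_x$ that begins a shortest path to $S_\theta$ within $B$. Elsewhere it uses one arbitrary action. The set $F^0$ of pairs used by $f$ has $e(F^0)<\infty$.

Every recurrent class of $f$ in $S_B$ meets $S_\theta$, and hence lies in $S_\theta$. By Lemma 2.3(c), $f$ leads from every state of $S_B$ into $S_\theta$ almost surely.

Put $H(x)=\mu_x^f(\varphi)$. By Lemma 2.3, $H$ is bounded and $H(X_k)$ is a martingale under $f$. On each class of $\theta$, the function $H$ equals the equilibrium mean of $\varphi$. Thus

$$\theta(H)=\theta(\varphi).\tag{2.4}$$

*Step 3: reaching the target in finitely many steps.* Let $W\subset\mathbb R^d$ be the set of vectors $E_uH(X_n)$, where $n\ge0$ and $u$ uses only pairs from $F^0$ and from some finite subset of $B$. Continuing with $f$ after epoch $n$ does not change the expectation. Any two points of $W$ can therefore be obtained with the same $n$, and a lottery between the two policies shows that $W$ is convex.

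We claim that $\theta(\varphi)\in W$. Suppose not. A point outside a non-empty convex subset of $\mathbb R^d$ can be properly separated from it ([17], Theorem 11.3). That is, there is $\ell\in\mathbb R^d$ with

$$\ell\cdot y\le\ell\cdot\theta(\varphi)\ \text{ for all }y\in W,\quad\text{and strict inequality for some }y\in W.\tag{2.5}$$

Let $h=\ell\cdot H$, and define on $S_B$

$$v_0=h,\qquad v_{n+1}(x)=\max_{a\in B_x}Pv_n(x,a).$$

The martingale property under $f$ gives $v_1\ge v_0$. Hence $v_n$ increases to a bounded function $v\ge h$. Since $Pv_n\le v_{n+1}$ on $B$, the limit $v$ is $B$-excessive.

The maximizing actions define a non-randomized Markov policy $u$ with $E_uh(X_n)=\nu(v_n)$. Choose a finite set $S'\subset S_B$ that contains $X_0,\dots,X_{n-1}$ with $P_u$-probability at least $1-\varepsilon$. Use $u$ at states of $S'$ before epoch $n$, and use $f$ otherwise. This gives a point $y\in W$ with $\ell\cdot y\ge\nu(v_n)-2\varepsilon\sup|h|$. Letting $\varepsilon\to0$ and then $n\to\infty$, we obtain $\nu(v)\le\theta(h)$ from (2.4) and (2.5). Together with (2.2), this yields

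$$\nu(v)\le\theta(h)\le\theta(v)\le\nu(v).$$

Equality holds throughout. Thus $v=h$ on $S_\theta$, and $v$ is $B$-harmonic by (2.2).

Under $f$, the process $(v-h)(X_k)$ is now a bounded martingale that is eventually zero, from every initial state in $S_B$. Therefore $v=h$ on $S_B$, and $h$ is $B$-harmonic. It follows that $\ell\cdot y=\nu(h)=\theta(h)=\ell\cdot\theta(\varphi)$ for every $y\in W$. This contradicts (2.5) and proves the claim.

Finally, choose $u$ and $n$, as in the definition of $W$, with $E_uH(X_n)=\theta(\varphi)$. Let $u^*$ follow $u$ before epoch $n$ and $f$ from then on. Let $F$ consist of $F^0$ and the finitely many other pairs used by $u$. Since $E_uV(X_n)<\infty$, Lemma 2.3(c) applies with the law of $X_n$ as initial law. The long-run mean of $\varphi$ under $u^*$ is therefore $E_uH(X_n)$. ∎

For $0<\beta<1$, the discounted occupation measure of a policy is

$$\theta_\beta^u=(1-\beta)\sum_{k\ge0}\beta^kP_u(Z_k\in\cdot)=(1-\beta)^2\sum_{n\ge1}n\beta^{n-1}\mu_n^u.\tag{2.6}$$

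It satisfies

$$\hat\theta=(1-\beta)\nu+\beta\,\theta P.\tag{2.7}$$

Conversely, iterating (2.7) shows that a probability measure $\theta=\hat\theta\otimes f$ solving it equals $\theta_\beta^f$. In particular, $\theta(w)\le b+\nu(V)$.

The following splitting procedure is due to Feinberg and Rothblum [9]. We include a proof in the form needed here.

**Lemma 2.8.** *Let $S_F=S$ and $e=e(F)<\infty$. Let $\theta$ be a probability measure on $F$ satisfying (2.7), and let $g_0$ be a simple policy using pairs in $F$. Then $\theta=\sum_{j=0}^ep_j\theta_\beta^{g_j}$ for a linked mixture that starts with $g_0$ and uses only pairs in $F$.*

*Proof.* We use induction on $e$. For $e=0$, the assertion is the converse just noted.

Let $e>0$, and let $\Delta$ be the finite set of states with $|F_x|\ge2$. Take the largest $t\in[0,1]$ for which $\xi=\theta-t\theta_\beta^{g_0}$ is non-negative on all pairs over $\Delta$. Then

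$$\hat\xi=(1-t)(1-\beta)\nu+\beta\,\xi P.$$

The negative part $\xi^-$ is carried by states with only one action in $F$. Its total mass therefore satisfies $\xi^-(Z)\le\beta\xi^-(Z)$, so $\xi\ge0$.

If $t=1$, then $\theta=\theta_\beta^{g_0}$. If $t<1$, maximality gives $x\in\Delta$ with $\xi(\{(x,g_0(x))\})=0$. Delete this pair from $F$, and obtain $g_1$ from $g_0$ by choosing one of the remaining actions at $x$. Set $p_0=t$, and apply the induction hypothesis to $\xi/(1-t)$ and $g_1$. ∎

The frequencies of a linked mixture $\pi$ converge to $\mu^\pi=\sum_jp_j\mu^{g_j}$.

**Proposition 2.9.** *If $\theta$ is attainable and $\varphi_0,\dots,\varphi_m$ are moderate, there is $\pi\in G_m$ with*

$$\mu^\pi(\varphi_0)\ge\theta(\varphi_0),\qquad\mu^\pi(\varphi_i)=\theta(\varphi_i)\quad(1\le i\le m).$$

*Proof.* Take $F$ and $u^*$ from Lemma 2.7, applied to $(\varphi_0,\dots,\varphi_m)$. Fix $\beta$. The probability measures $\theta'$ on $F$ that satisfy (2.7) and

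$$\theta'(\varphi_i)=\theta_\beta^{u^*}(\varphi_i),\qquad1\le i\le m,$$

form a compact convex set containing $\theta_\beta^{u^*}$. The maximizers of $\theta'(\varphi_0)$ form a compact face of this set, so some extreme point $\theta_\beta$ is a maximizer.

For probability measures, (2.7) is invariance under the transition law $\beta P+(1-\beta)\nu$. Lemma 2.6 therefore gives $e(\theta_\beta)\le m$. Add to the support of $\theta_\beta$ one pair of $F$ at each state of zero mass, and apply Lemma 2.8. Repeating a policy if necessary, we obtain a linked mixture of order $m$ within $F$ such that

$$\sum_jp_j\theta_\beta^{g_j}(\varphi_0)\ge\theta_\beta^{u^*}(\varphi_0),\qquad\sum_jp_j\theta_\beta^{g_j}(\varphi_i)=\theta_\beta^{u^*}(\varphi_i)\quad(1\le i\le m).\tag{2.8}$$

Only finitely many simple policies use pairs in $F$ alone. Along some sequence $\beta\uparrow1$, the list $g_0,\dots,g_m$ is therefore constant and the weights converge. By (2.6), $\theta_\beta^{g_j}(\varphi_i)\to\mu^{g_j}(\varphi_i)$ and $\theta_\beta^{u^*}(\varphi_i)\to\theta(\varphi_i)$ for $0\le i\le m$. Passing to the limit in (2.8) finishes the proof. ∎

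We can now state the main result.

**Theorem 2.10.** *Under Hypotheses 2.1 and 2.2, for every policy $u$ there is $\pi\in G_m$ such that*

$$R(\pi)\ge R(u),\qquad K_i(\pi)\le K_i(u)\quad(1\le i\le m).$$

*Consequently, the supremum of $R$ over feasible policies equals its supremum over feasible members of $G_m$. If an optimal policy exists, then $G_m$ contains one.*

*Proof.* Let $\theta$ be a limit point of $(\mu_n^u)$; it is attainable by Lemma 2.5. Put

$$\rho=\theta(C)/\theta(\tau),\qquad\kappa_i=\theta(D_i)/\theta(\tau).$$

Then $\rho\ge R(u)$ and $\kappa_i\le K_i(u)$. Apply Proposition 2.9 to $\varphi_0=C-\rho\tau$ and $\varphi_i=D_i-\kappa_i\tau$, all of which have $\theta$-integral zero. The resulting mixture satisfies

$$R(\pi)=\mu^\pi(C)/\mu^\pi(\tau)\ge\rho,\qquad K_i(\pi)=\mu^\pi(D_i)/\mu^\pi(\tau)=\kappa_i.\qquad∎$$

For the elapsed-time averages we need some control of the sojourn distributions.

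*Hypothesis 2.11.* We have $\tau_*=\inf_z\tau(z)>0$, and

$$\varepsilon(L)=\sup_zE[\tau_k1_{\{\tau_k>L\}}\mid Z_k=z]\to0\quad\text{as }L\to\infty.$$

This implies $\tau^*=\sup_z\tau(z)<\infty$.

**Theorem 2.12.** *Under Hypotheses 2.1, 2.2 and 2.11, Theorem 2.10 also holds with $R'$ and $K_i'$ in place of $R$ and $K_i$.*

*Proof.* We use Schweitzer's transformation [21],

$$\tilde P(\cdot\mid x,a)=\Big(1-\frac{\tau_*}{\tau(x,a)}\Big)\delta_x+\frac{\tau_*}{\tau(x,a)}P(\cdot\mid x,a).$$

Since $\tilde Pv-v=(\tau_*/\tau)(Pv-v)$, the two laws have the same subsystems, excessive functions and harmonic functions. Also $\tilde P$ satisfies (2.1) with the same $w$, after $V$ and $b$ are multiplied by $\tau^*/\tau_*$. Proposition 2.9 thus applies to $\tilde P$.

Fix a policy $u$. The event $\{k<N(t)\}=\{T_k\le t\}$ is known at epoch $k$. Choose $L$ with $\varepsilon(L)\le\tau_*/2$. Then

$$\tfrac12\tau_*E_uN(t)\le E_u\sum_{k<N(t)}\min(\tau_k,L)\le t+L,$$

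so $E_uN(t)=O(t)$. For every $L$ we also have $E_u(T_{N(t)}-t)\le L+\varepsilon(L)E_uN(t)$. Hence

$$E_u(T_{N(t)}-t)=o(t).\tag{2.9}$$

Define measures on $Z$ by

$$\zeta_t(\varphi)=t^{-1}E_u\sum_{k<N(t)}\tau(Z_k)\varphi(Z_k).$$

Then $R'(u)=\liminf_t\zeta_t(C/\tau)$ and $K_i'(u)=\limsup_t\zeta_t(D_i/\tau)$. Summing (2.1) up to $\min(N(t),n)$ and letting $n\to\infty$ gives

$$t\,\zeta_t(w)\le\tau^*\big(\nu(V)+bE_uN(t)\big)=O(t).$$

Let $\zeta$ be a limit point of $\zeta_t$ as $t\to\infty$. For bounded $v$ on $S$,

$$\zeta_t(\tilde Pv-v)=\tau_*t^{-1}\big(E_uv(X_{N(t)})-\nu(v)\big)\to0,$$

so $\zeta$ is invariant for $\tilde P$. Let $Y_s=X_{N(s)-1}$ be the state at time $s$. By (2.9),

$$\zeta_t(v)=t^{-1}E_u\int_0^{T_{N(t)}}v(Y_s)\,ds=t^{-1}E_u\int_0^tv(Y_s)\,ds+o(1).$$

Since $N(s)\to\infty$, it follows that

$$\zeta(v)=E_u\lim_kv(X_k)\quad\text{whenever the limit exists almost surely.}\tag{2.10}$$

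In particular, $\zeta$ is a probability measure. It is carried by the subsystem $B$ constructed in Lemma 2.5, and by (2.10) it satisfies (2.3). Thus $\zeta$ is attainable for $\tilde P$.

If $u$ is a simple policy $g$, the $\tilde P$-chain is the $P$-chain with finite delays inserted. The two chains have the same closed sets and the same entrance probabilities. Applying (2.10) to indicators of recurrent classes identifies $\zeta$ with the limiting frequency of $g$ under $\tilde P$. By linearity, the elapsed-time averages of a linked mixture are the integrals of $C/\tau$ and $D_i/\tau$ with respect to its limiting frequency under $\tilde P$.

For general $u$, it remains to apply Proposition 2.9 to $\tilde P$, $\zeta$ and the moderate functions $C/\tau,D_1/\tau,\dots,D_m/\tau$. ∎

## 3. Existence and linear structures

We turn to the question of when the supremum is attained, working with the ratio averages.

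**Lemma 3.1.** *If the set of attainable measures is closed and a feasible policy exists, then $G_m$ contains an optimal policy.*

*Proof.* The attainable $\theta$ with $\theta(D_i)\le\alpha_i\theta(\tau)$ for all $i$ form a compact set. It contains every limit point of the frequencies of every feasible policy. Choose $\theta$ in this set to maximize $\theta(C)/\theta(\tau)$, and apply to it the construction in the proof of Theorem 2.10. ∎

Say that $y$ is *accessible* from $x$ if some policy leads from $x$ to $y$ with positive probability, possibly in zero steps. The following weak communication property allows simple policies to have many recurrent classes.

*Hypothesis 3.2.* A state that is recurrent under some stationary policy is accessible from every state.

**Theorem 3.3.** *Under Hypotheses 2.1, 2.2 and 3.2, every $\theta\in\mathscr I$ is attainable. Hence every feasible problem has an optimal policy in $G_m$.*

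*Proof.* Let $f$ be a stationary policy with full support in every $\mathscr A_x$. By continuity, accessibility is the same as accessibility under $f$. Hypothesis 3.2 implies that $f$ has a single recurrent class $J$, and that $S_\theta\subset J$ for every $\theta\in\mathscr I$.

The witness $B$ for $\mu^f$ constructed in Lemma 2.5 contains all pairs over $J$. A $B$-excessive $v$ is constant on $J$, so $\theta(v)=\mu^f(v)$. Thus $B$ is a witness for $\theta$ as well. Since $\mathscr I$ is compact, Lemma 3.1 applies. ∎

**Corollary 3.4.** *Assume Hypotheses 2.1 and 2.2, and suppose that every simple policy has a single recurrent class. If the problem is feasible, some stationary policy with at most $m$ randomizations is optimal from every initial state.*

*Proof.* By Lemma 2.3(c), no simple policy has two disjoint non-empty closed sets of states. The same holds for every stationary policy $f$, because its closed sets remain closed under any simple selection from the supports of $f$.

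Suppose that a recurrent class of a stationary policy were not accessible from $x$. That class and the set of states accessible from $x$ would be disjoint closed sets. Hence Hypothesis 3.2 holds.

Let $\pi\in G_m$ be optimal. Then $e(\mu^\pi)\le m$, so $\mu^\pi=\hat\mu^\pi\otimes f$ for some $f$ with at most $m$ randomizations. Since $f$ has one recurrent class, $\mu_x^f=\mu^\pi$ for every $x$. The maximization in Lemma 3.1 now runs over the same subset of $\mathscr I$ for every initial state, so $f$ is optimal from all of them. ∎

For finite $S$ and $m=1$, this is Theorem 2.8 of [3] without strict feasibility. Comparable unichain results appear in [1], [4], [8] and [18].

For finite $S$ we can settle existence with no communication assumption. Let $\Gamma\subset\mathbb R^S$ be the cone of finite non-negative combinations of the vectors $P(\cdot\mid x,a)-\delta_x$. No closure is taken. Put

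$$M=\{\hat\theta:\theta\in\mathscr I\}\cap(\nu+\Gamma).$$

For finite action sets, the conditions $\theta\in\mathscr I$ and $\hat\theta\in M$ are the linear constraints of Hordijk and Kallenberg [12].

**Theorem 3.5.** *Let $S$ be finite, and let $P$ and $\tau$ be continuous. A measure $\theta\in\mathscr I$ is attainable if and only if $\hat\theta\in M$. Moreover, the following are equivalent.*

(i) *The set $M$ is closed.*

(ii) *For every $m$, all continuous $C,D_1,\dots,D_m$, and all bounds $\alpha_i$ admitting a feasible policy, an optimal policy exists.*

*When these conditions hold, the optimal policy can be taken in $G_m$.*

*Proof.* Let $\theta$ have witness $B$, and let $\Gamma_B\subset\Gamma$ be the cone generated by the pairs in $B$. Suppose $\hat\theta-\nu\notin\Gamma_B$. Proper separation gives $v$ with $\gamma(v)\le\theta(v)-\nu(v)$ for all $\gamma\in\Gamma_B$, strictly for some $\gamma$. Because $\Gamma_B$ is a cone, $v$ is $B$-excessive and $\theta(v)\ge\nu(v)$. By (2.2), both sides of the separating inequality are then always zero, a contradiction. So $\hat\theta\in M$.

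Conversely, suppose $\theta\in\mathscr I$ and

$$\hat\theta-\nu=\sum_{j=1}^lc_j\big(P(\cdot\mid z_j)-\delta_{x_j}\big),\qquad c_j>0,\quad z_j=(x_j,a_j).\tag{3.1}$$

Let $B=\operatorname{supp}\theta\cup\{z_1,\dots,z_l\}$. For $y\notin S_B$, equation (3.1) forces $\nu(y)=0$ and $P(y\mid z_j)=0$. Invariance and continuity give $P(y\mid\cdot)=0$ on $\operatorname{supp}\theta$. Hence $B$ is a subsystem and $\nu(S_B)=1$.

If $v$ is $B$-excessive, then $\theta(v-Pv)=0$ shows that $Pv=v$ on $\operatorname{supp}\theta$. Also $\theta(v)-\nu(v)=\sum_jc_j(Pv-v)(z_j)$ by (3.1). This proves (2.2), so $\theta$ is attainable.

If $M$ is closed, so is the set of attainable measures. Lemma 3.1 then gives (ii) and the last assertion.

Suppose that the non-empty convex set $M$ is not closed. Choose $\lambda^*\in\overline M\setminus M$ and $\lambda^\circ$ in the relative interior of $M$. Put $\lambda_s=\lambda^*+s(\lambda^\circ-\lambda^*)$, so that $\lambda_s\in M$ for $0<s\le1$. Among vectors of total mass 1, the half-line $\{\lambda_s:s\ge0\}$ is described by finitely many inequalities $\lambda(D_i)\le0$, with $D_i$ functions on $S$. Take these as costs, with all $\alpha_i=0$. Choose $C$ on $S$ with $\lambda^*(C)=0$ and $\lambda^\circ(C)=-1$.

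By Lemma 2.7, each $\lambda_s$ with $0<s\le1$ is the limiting state frequency of some policy. That policy is feasible and has $R\ge-s/\min\tau$. On the other hand, any feasible policy has a frequency limit point with marginal $\lambda_s\in M$ for some $s\ge0$. Since $\lambda^*\notin M$, we have $s>0$, and so $R<0$. The supremum is therefore zero and is not attained. ∎

*Remark.* Under Hypothesis 2.11, the proof of Theorem 2.12 shows that an optimal linked mixture for the model $(\tilde P,1,C/\tau,D_i/\tau)$ is optimal for the elapsed-time averages. That model has the same cone $\Gamma$ and the same accessibility relation. After stationary policies are reweighted by $\tau$, it also has the same recurrent states. Feasible problems under (1.2) therefore have optimal policies in $G_m$ under Hypothesis 3.2, and also when $S$ is finite and $\Gamma$ is closed.

We next consider rates that are affine in the action.

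*Hypothesis 3.6.* Each $\mathscr A_x$ is a convex polytope on which $1/\tau$, $P(y\mid\cdot)/\tau$, $C/\tau$ and $D_i/\tau$ are affine.

A policy is *bang-bang* if it uses only vertices of the action sets.

**Corollary 3.7.** *Assume Hypotheses 2.1, 2.2 and 3.6. If $S$ is finite, or if Hypothesis 3.2 holds, then every feasible problem has an optimal bang-bang policy in $G_m$.*

*Proof.* Write $a\in\mathscr A_x$ as a convex combination $\sum_js_j(a)a_j$ of the vertices, with Borel weights. Put $q_j=s_j(a)\tau(x,a)/\tau(x,a_j)$. By Hypothesis 3.6, the $q_j$ sum to 1, and the values of $P,\tau,C,D_i$ at $(x,a)$ are the $q$-averages of their values at the vertices.

Each $\theta\in\mathscr I$ thus yields an invariant measure $\theta'$ of the model restricted to vertices, with the same state marginal and the same integrals of $\tau,C,D_i$. The restricted model inherits Hypothesis 3.2 when that holds. For finite $S$ it has the same cone $\Gamma$, which is now finitely generated and hence closed.

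In either case, Theorem 3.3 or 3.5 shows that the attainable measures of the restricted model form a closed set, and that this set contains $\theta'$ whenever $\theta$ is attainable. The two models therefore have the same maximum in the proof of Lemma 3.1. The mixture constructed there for the restricted model is optimal for both. ∎

## 4. Flow and service control

Consider a single-server queue with unlimited waiting room, so that $S=\{0,1,\dots\}$. The controller chooses an admission rate $a_1\in[0,\lambda]$ and a service rate $a_2$. We take $a_2=0$ at $x=0$, allow $a_2\in[0,s]$ for $1\le x\le n_0$, and require $a_2=s$ for $x>n_0$. Here $n_0\ge1$ and $0<\lambda<s$. Decisions are made at the points of a Poisson process of rate $\Lambda=\lambda+s$. Thus

$$P(x+1\mid x,a)=a_1/\Lambda,\qquad P(x-1\mid x,a)=a_2/\Lambda,$$

and the remaining probability stays at $x$.

Switching off both rates makes any state $x\le n_0$ absorbing, so the model is not unichain. Hypothesis 3.2 holds, however. Fix $1<r<s/\lambda$ and put $\delta=(r-1)(s/r-\lambda)/\Lambda>0$. Then (2.1) holds with $w(x)=r^x$, $V=w/\delta$ and $b$ large. Corollary 3.7 gives the following result.

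**Theorem 4.1.** *In this queue, let the reward rate and the $m$ cost rates be affine in $a$, with coefficients of polynomial growth in $x$. From any initial state at which the problem is feasible, there is an optimal bang-bang policy in $G_m$.*

*Example 4.2.* Start with an empty queue. Take reward rate $x-a_1-a_2$, one cost rate $x$, and $\alpha_1=\frac12$. Every feasible policy has $R\le\frac12$. Let $g_0$ admit nobody and serve only when required. Let $g_1$ differ from $g_0$ only by admitting at rate $\lambda$ in state 0. A fair coin between $g_0$ and $g_1$ gives $R=K_1=\frac12$.

No stationary policy is optimal. An optimal one would have mean queue length $\frac12$ and zero long-run mean of $a_1+a_2$. It would therefore end in absorbing states, one of which must be 0. But the queue would then remain empty forever.

We close with four small examples that mark the limits of Theorem 2.10. All have $\tau_k=1$. The phenomena in the last three are classical; see [12], [2] and [19], respectively.

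*Example 4.3 (the order cannot be lowered).* Take one state and actions $0,\dots,m$. Let $C(a)=1_{\{a\ne0\}}$, $D_i(a)=1_{\{a=i\}}$ and $\alpha_i=1/(m+1)$. An optimal policy uses each action with frequency $1/(m+1)$, so a mixture needs $m+1$ simple policies. For $m\ge1$, two disconnected copies of this model show that a single member of $G_m$ cannot in general be optimal from all initial states.

*Example 4.4 (stationary policies need not be nearly optimal).* From the initial state 0 one may wait or move to an absorbing state 1. Let $C=D_1=1_{\{x=1\}}$ and $\alpha_1=\frac12$. A stationary policy has cost 0 or 1, so every feasible stationary policy earns 0. One toss of a fair coin earns $\frac12$.

*Example 4.5 (an optimal policy need not exist).* At the initial state, action $a\in[0,\frac12]$ leads with probability $a$ to an absorbing state with reward 1, and with probability $a^2$ to an absorbing state with reward 0. Otherwise the process stays where it is. The initial state has reward 0, and there are no constraints. A simple policy earns $1/(1+a)$ for $a>0$, and 0 for $a=0$. By Theorem 2.10, no policy attains the supremum 1.

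*Example 4.6 (Hypothesis 2.2 cannot be omitted).* Start at $x=1$, with no constraints. At $x\in\{1,2,\dots\}$ one may stay with reward $1-1/x$, or move to $x+1$ with reward 0. Staying $x$ times at each state $x$ earns average reward 1. Every simple policy, and hence every mixture of simple policies, earns less.
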